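\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\defeq}{\stackrel{\textup{def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbb{Z}}

\begin{document}
\title{Matrix Inversion Via Exponentiation And Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Sachdeva and Vishnoi showed that polylogarithmically many matrix
  exponentials, combined with positive weights, suffice to approximate
  the inverse of a positive-definite matrix. We give a short proof of
  their theorem, with explicit weights and exponents. The proof
  involves no integrals, no complex numbers and no sharp estimates of
  derivatives. It rests on a scaling identity and Rolle's theorem.
\end{abstract}

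\maketitle

\section{Inverses from Exponentials}

Let $A$ be a symmetric positive-definite matrix and let $v$ be a
vector. Two basic tasks in the design of fast algorithms are to compute
$A^{-1}v,$ which solves a linear system, and to compute $e^{-tA}v,$
which for a graph Laplacian simulates a random walk. Orecchia, Sachdeva
and Vishnoi~\cite{OSV} reduced the second task to a few instances of
the first. Sachdeva and Vishnoi~\cite{SV13} then supplied the converse
reduction, by writing $A^{-1}$ approximately as a short sum of
exponentials (see also \cite[Chapter 12]{SV14}). The purpose of this
note is to give a simpler proof of their theorem, which we state with
explicit bounds.

\begin{theorem}
\label{thm:matrix}
For all $\eps,\delta \in (0,1],$ there are
$O\left(\log\frac{2}{\eps}\cdot\log\frac{2}{\delta\eps}\right)$ pairs of
numbers $0 < w_j,t_j = O\left(\frac{1}{\delta}\log\frac{2}{\eps}\right)$
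such that every symmetric matrix $A$ with $\delta I \preceq A \preceq I$
satisfies
\[
(1-\eps)A^{-1} \preceq \sum_j w_j e^{-t_jA} \preceq (1+\eps)A^{-1}.
\]
\end{theorem}

\noindent
In particular, the number of terms is polylogarithmic in
$\frac{1}{\delta\eps},$ and the $w_j,t_j$ are positive, polynomially
bounded and independent of $A,$ as asserted in
\cite[Theorem 1.1]{SV13}. The number of terms is smaller by a factor of
order $\log\frac{2}{\eps}$ than in the proof given there, and has the
same order as the bound known from Fourier analysis \cite{BM10,McLean}.
As in \cite{SV13}, all of the content lies in the $1\times 1$ case.

\begin{lemma}
\label{lem:scalar}
For all $\eps,\delta \in (0,1],$ there are
$O\left(\log\frac{2}{\eps}\cdot\log\frac{2}{\delta\eps}\right)$ pairs of
numbers $0 < w_j,t_j = O\left(\frac{1}{\delta}\log\frac{2}{\eps}\right)$
such that
$(1-\eps)x^{-1} \le \sum_j w_j e^{-t_jx} \le (1+\eps)x^{-1}$ for every
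$x \in [\delta,1].$
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:matrix}}
Take $w_j,t_j$ from Lemma~\ref{lem:scalar}. In an orthonormal eigenbasis
of $A,$ the matrices $A^{-1}$ and $\sum_j w_je^{-t_jA}$ are both
diagonal. Their entries are $x^{-1}$ and $\sum_j w_je^{-t_jx},$ where
$x \in [\delta,1]$ runs over the eigenvalues of $A.$ The lemma compares
these entries one by one. \qed

\subsection{Scaling, Signs and Interpolation}
\label{sec:outline}
Up to a constant factor, $x^{-1}$ is the only function on $(0,\infty)$
that gets divided by $q$ when its argument is multiplied by $q,$ for
every $q>0.$ A sum of exponentials can be made to obey this rule for one
value of $q.$ Fix an integer $N \ge 1,$ and for $x>0$ define
\[
S(x) \defeq \sum_{j\in\bz} q^j e^{-q^jx},
\qquad\text{where } q \defeq 2^{1/N}.
\]
The scaling rule makes $S$ agree \emph{exactly} with a multiple of
$x^{-1}$ along any geometric progression of ratio $q.$ It remains to see
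that $S$ cannot stray far between the points of such a progression.

The reason is that the derivatives of $S$ alternate in sign. Since $S$
is decreasing, it lies above the value it takes at the next point of the
progression. Since it is convex, it lies above the line through the next
two points. In the same way, it lies above the polynomial through the
next $N$ points (Section~\ref{sec:rolle}). But this polynomial also
interpolates a multiple of $x^{-1},$ so we can write it down, and its
relative error is a product of $N$ factors, each at most $\frac12$
(Section~\ref{sec:infinite}). Finally, the scaling rule shows that few
terms of $S$ matter on $[\delta,1]$ (Section~\ref{sec:truncate}).

The following fact records the two properties of $S$ just mentioned.

\begin{fact}
\label{fact:S}
The function $S$ is finite and infinitely differentiable on
$(0,\infty).$ For every $x>0,$
\begin{enumerate}
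\item[(a)] $S(q^ix) = q^{-i}S(x)$ for every integer $i,$ and
\item[(b)] $(-1)^kS^{(k)}(x) > 0$ for every integer $k \ge 0.$
\end{enumerate}
\end{fact}
\begin{proof}
The $k$-th derivative of the $j$-th term is
$(-1)^kq^{(k+1)j}e^{-q^jx}.$ For $x \ge a>0,$ its absolute value is at
most $q^j$ if $j \le 0,$ and at most $(k+2)!\,a^{-k-2}q^{-j}$ if $j>0$
(as $e^u \ge u^{k+2}/(k+2)!$ for $u \ge 0$). So each differentiated
series converges uniformly on $[a,\infty),$ and we may differentiate
term by term. This gives (b). Shifting the index $j$ by $i$ gives (a).
\end{proof}

Before turning to the proof, we compare it with earlier ones. The series
$S$ is not new: $(\ln q)\,S(x)$ is the trapezoidal rule with step
$\ln q$ for the integral $x^{-1} = \int_{-\infty}^{\infty}
e^{s-xe^s}ds,$ which was used by Beylkin and Monz\'on \cite{BM05,BM10}
and by Sachdeva and Vishnoi \cite{SV13}. The plan of first studying the
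infinite sum and then truncating it is also taken from these works. In
\cite{BM05,SV13}, the quadrature error is controlled by the
Euler-Maclaurin formula, which calls for bounds on Bernoulli numbers and
on high derivatives of the integrand. The shortest earlier proof we know
is that of \cite{BM10}, as presented by McLean \cite[Section 2]{McLean}.
It expands the error by Poisson summation, identifies the coefficients
as values of the Gamma function at complex points, and bounds these by
rotating a contour. That proof yields an exact formula for the error and
better constants than ours. Other constructions apply Gauss quadrature
on dyadic intervals \cite{Li,JZZZ}, and so rest on the existence,
positivity and error theory of Gauss rules. Sharper rates of
approximation, obtained with deeper tools, can be found in
\cite{BH09,Darrow}. Our argument does not compare $S$ with an integral
at all. It compares $S$ with itself at two points, and needs only the
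\emph{sign} of a single derivative.

The ingredients of the argument are classical. Lemma~\ref{lem:rolle}
below is the sign in Cauchy's remainder formula for interpolation, and
the interpolant of $x^{-1}$ is familiar from the residual polynomials of
iterative linear solvers. Using convexity to pin down a solution of a
functional equation is the idea of the Bohr-Mollerup theorem. Marichal
and Zena\"idi \cite{MZ} extended that idea to convexity of higher order,
and Lamby, Marichal and Zena\"idi \cite{LMZ} used the sign of the
interpolation remainder to expand completely monotone functions in
Newton series. What we have not found in the literature is the use of
these ideas to prove Lemma~\ref{lem:scalar}. No result from the works
cited above is needed in what follows.

\section{Proof of Lemma~\ref{lem:scalar}}

\subsection{Rolle's Theorem and the Sign of the Interpolation Error}
\label{sec:rolle}
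A convex function lies above the extension of any of its chords. We need
the analogue for $N$ points.

\begin{lemma}
\label{lem:rolle}
Let $f$ be $N$ times differentiable on $(0,\infty),$ with
$(-1)^Nf^{(N)} \ge 0.$ Let $0<x<y_1<\dots<y_N,$ and let $p$ be a
polynomial of degree less than $N$ that agrees with $f$ at
$y_1,\dots,y_N.$ Then $f(x) \ge p(x).$
\end{lemma}
\begin{proof}
Let $Q(z) \defeq \prod_{i=1}^N (y_i-z).$ Since $Q(x)>0,$ we can write
$f(x)-p(x) = \lambda Q(x)$ for some real $\lambda.$ The function
$f-p-\lambda Q$ vanishes at the $N+1$ points $x,y_1,\dots,y_N.$ By
Rolle's theorem, applied repeatedly, its $N$-th derivative vanishes at
some $\xi>0.$ This says that $f^{(N)}(\xi) = (-1)^N N!\,\lambda,$ and
hence $\lambda \ge 0.$
\end{proof}

\subsection{The Infinite Sum Is Almost a Multiple of the Inverse}
\label{sec:infinite}
The next lemma is the heart of the proof. Since $x$ and $y$ can be
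exchanged, this one-sided inequality shows that $xS(x)$ is nearly
constant on all of $(0,\infty).$

\begin{lemma}
\label{lem:flat}
For all $x,y>0,$ we have $xS(x) \ge (1-2^{-N})\,yS(y).$
\end{lemma}
\begin{proof}
By Fact~\ref{fact:S}(a), the number $c \defeq yS(y)$ does not change
when $y$ is multiplied by an integer power of $q.$ So we may assume that
$x<y\le qx.$ Since $q^N=2,$ the points $y_i \defeq q^{i-1}y$ for
$i=1,\dots,N$ all lie in $(x,2x],$ and they satisfy $S(y_i) = c/y_i.$
Define
\[
p(z) \defeq \frac{c}{z}\left(1-\prod_{i=1}^N
\left(1-\frac{z}{y_i}\right)\right).
\]
The expression in the outer parentheses vanishes at $z=0,$ so $p$ is a
polynomial of degree $N-1.$ Moreover, $p(y_i) = c/y_i = S(y_i)$ for each
$i.$ By Fact~\ref{fact:S}(b) and Lemma~\ref{lem:rolle},
\[
xS(x) \ \ge\ xp(x) \ =\
c\left(1-\prod_{i=1}^N\left(1-\frac{x}{y_i}\right)\right)
\ \ge\ c\,(1-2^{-N}),
\]
because each factor $1-x/y_i$ lies in $(0,\frac12].$
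\end{proof}

\subsection{Discarding the Tails and Proof of Lemma~\ref{lem:scalar}}
\label{sec:truncate}
Given $\eps,\delta\in(0,1],$ we choose
\[
N \defeq \left\lceil \log_2\frac{12}{\eps}\right\rceil,\qquad
J \defeq \left\{ j\in\bz : 2^{-N}\le q^j\le \frac{2N}{\delta}\right\},
\qquad
T(x) \defeq \sum_{j\in J} q^je^{-q^jx}.
\]
Let $x\in[\delta,1].$ If $q^j<2^{-N},$ then $q^j2^Nx \le 1,$ and so
$e^{-q^jx} \le 1 \le e\cdot e^{-q^j2^Nx}.$ If $q^j>2N/\delta,$ then
$q^jx/2 \ge N,$ and so $e^{-q^jx} \le e^{-N}e^{-q^jx/2}.$ We multiply by
$q^j$ and sum over $j\notin J.$ As $2$ is a power of $q,$
Fact~\ref{fact:S}(a) gives
\begin{equation}
\label{eq:tails}
0 \le S(x)-T(x) \le e\,S(2^Nx)+e^{-N}S(x/2)
= \left(e\,2^{-N}+2e^{-N}\right)S(x) \le 5\cdot2^{-N}S(x).
\end{equation}
Together, \eqref{eq:tails} and Lemma~\ref{lem:flat} show that for all
$x,y\in[\delta,1],$
\begin{equation}
\label{eq:flat-finite}
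xT(x) \ \ge\ (1-5\cdot2^{-N})(1-2^{-N})\,yS(y)
\ \ge\ (1-6\cdot 2^{-N})\,yT(y)
\ \ge\ \left(1-\frac{\eps}{2}\right)yT(y).
\end{equation}
For $j\in J,$ we now set
\[
t_j \defeq q^j, \qquad w_j \defeq \frac{q^j}{T(1)},
\]
so that $\sum_{j\in J} w_je^{-t_jx} = T(x)/T(1).$ Applying
\eqref{eq:flat-finite} to the pairs $(x,1)$ and $(1,x),$ we obtain, for
every $x \in [\delta,1],$
\[
1-\frac{\eps}{2} \ \le\ x\sum_{j\in J} w_je^{-t_jx}
\ \le\ \frac{1}{1-\eps/2} \ \le\ 1+\eps.
\]
This is the required approximation. Since $0\in J,$ we have
$T(1)\ge e^{-1},$ and therefore $0<t_j\le 2N/\delta$ and
$0<w_j\le 2eN/\delta.$ Finally,
\[
|J| \ \le\ N^2+N\log_2\frac{2N}{\delta}+1
\ =\ O\left(\log\frac{2}{\eps}\cdot\log\frac{2}{\delta\eps}\right).
\]
This completes the proof of Lemma~\ref{lem:scalar}, and with it that of
Theorem~\ref{thm:matrix}. \qed

\end{document}
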